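# Near-Optimal Delay in Polynomial Time for Energy Harvesting Aided Links with a Small Grid Power Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a buffered link supplied by an energy harvester, a finite battery and the power grid. Packets are indivisible, transmission consumes circuit power, and a finite irreducible Markov chain drives the fading, data arrivals and harvests. The task is to minimize mean delay under an average grid power budget. We give an algorithm whose policy has at most $1+\varepsilon$ times the optimal delay, with the same battery and no packet loss. Its grid power exceeds the budget by at most $\varepsilon$ times the sum of the budget and the mean harvest. The running time is polynomial in the bit length of the instance, in $1/\varepsilon$, and in the signal-to-noise ratio (SNR) needed to send one packet per slot. Battery capacity, burst size and mixing time thus enter only through their logarithms. The algorithm rests on a reduction of the battery and the unbounded buffer to randomized counters with polylogarithmically many levels. The slack cannot be removed: under an exact budget, it is EXPTIME-hard to distinguish an optimal delay of at most two slots from an infinite one, even with constant arrivals and harvests.

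## I. Introduction

Energy harvesting lowers the grid consumption of a wireless transmitter, while a grid connection protects its delay when the harvest fails. A transmitter with both supplies must manage two stores, one of data and one of energy. It must do so over very different time scales, since fading changes in milliseconds and a battery may hold the energy of a night.

Delay in harvesting systems has been studied from several directions. In [2], throughput-optimal and delay-optimal policies were investigated for a sensor node. In [3], threshold policies were derived for a link with a backup source, Bernoulli arrivals and at most one packet per slot. Closed-form approximations were developed in [4]. The Lyapunov policies of [5] approach the optimal utility as the battery and the queues are allowed to grow. In [6], it was shown that delay-optimal policies need not be monotone.

The cross-layer tradeoff between power and delay over fading channels was established by Berry and Gallager [7]. Zhang, Chen, Han and Cao [1] added circuit power, a battery and a grid budget, and formulated a constrained Markov decision process (MDP). Their algorithm requires a finite buffer and visits every pair of buffer and battery levels. For large or infinite state spaces they proposed heuristics without an approximation guarantee.

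General methods do not close this gap. The finite-state approximations of [8] rely on a minorization condition in the average-cost case. The approximation schemes of [9] treat a scalar state, in time that grows with a finite horizon. For energy MDPs, the algorithm of [10] is polynomial in the magnitude of the energy updates, which is exponential in their bit length. Two questions remain. *Can a provably near-optimal policy be computed without enumerating the buffer and the battery, however slowly the environment mixes? And what must be given up to do so?*

We answer both questions for the model of [1]. The contributions are as follows.

- We reduce the battery and the buffer to counters with polylogarithmically many levels, and transfer policies in both directions (Theorem 1). Bounded arrivals and gains bounded away from zero and infinity suffice. No Markov property is needed.
- For an explicitly given Markov environment, we compute a policy with at most $1+\varepsilon$ times the optimal delay (Theorem 2). Its excess grid power is at most an $\varepsilon$ fraction of the total available power. For a bounded one-packet SNR, the time is polynomial in the input length and $1/\varepsilon$. To our knowledge this is the first such guarantee for this problem.
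- We prove that without the slack, approximating the optimal delay within any factor is EXPTIME-hard (Theorem 3).

Several ingredients are borrowed. Unbiased counting on a geometric scale is due to Morris [11], and mean-preserving interpolation is standard in numerical stochastic control [12]. The linear program is the usual one for constrained MDPs [13]. What is new here is an error analysis that holds over an infinite horizon, against a controller that observes the rounding errors. The hardness proof starts from countdown games [14], which were previously used for one-dimensional counter games in [15].

Section II describes the model, and Section III develops the reduction. Section IV gives the algorithm, Section V shows that the slack is necessary, and Section VI concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

Slots have unit length. At the start of slot $n$ the transmitter observes the state $S_n$ of an exogenous environment. This state determines the channel gain $H_n$, the number $A_n\in\mathbb Z_{\ge0}$ of arriving packets, and the harvest $E_n\ge0$. As in [1], sending $r$ packets in state $s$ requires power

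$$P(s,r)=g(s)(e^{\theta r}-1)+C\,\mathbf 1\{r>0\}.\tag{1}$$

Here $g(s)=\rho\sigma^2/H(s)>0$, where $\rho\ge1$ is a constant and $\sigma^2$ is the noise variance. The circuit power is $C\ge0$. With $b$ bits per packet and $N$ channel uses per slot, $\theta=2b\ln 2/N$. Thus $e^\theta-1$ is the SNR needed for one packet per slot.

Let $Q_n$ be the backlog and $Z_n$ the battery level, both initially zero. The transmitter chooses an integer rate $0\le R_n\le Q_n$, which requires power $P_n=P(S_n,R_n)$. It takes $0\le W_n\le\min\{Z_n,P_n\}$ from the battery and $G_n=P_n-W_n$ from the grid. Then

$$Q_{n+1}=Q_n-R_n+A_n,\qquad Z_{n+1}=\min\{Z_n-W_n+E_n,\,E_{\max}\}.\tag{2}$$

The battery level need not be discretized. Policies may be randomized and history dependent. Write $\langle X\rangle=\limsup_{T}\frac1T\sum_{n<T}\mathbb E X_n$. The problem is

$$D^*(\bar P)=\inf\{\langle Q\rangle:\ \langle G\rangle\le\bar P\}.\tag{3}$$

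Except in Section III, $S_n$ is a finite irreducible Markov chain with any fixed initial state. Fading, arrivals and harvests may be dependent. Let $\bar A>0$ and $\bar E$ be the stationary means of $A_n$ and $E_n$. The mean delay is $\langle Q\rangle/\bar A$, and $D^*(\bar P)\ge\bar A$ because $Q_{n+1}\ge A_n$. Every feasible policy satisfies

$$\langle P\rangle\le\Lambda:=\bar P+\bar E,$$

and we assume $\Lambda>0$.

An instance lists the transition matrix, the values $g(s),A(s),E(s)$, and $C,E_{\max},\bar P,b,N$, all as rationals in binary. Its length is $L$.

## III. Dimension Reduction

In this section $S_n$ is any exogenous process, $\Lambda$ is any positive number, and $1/\varepsilon\ge10$ is an integer. To *round* a number to a discrete set means to replace it by one of its two neighbors in the set, using fresh randomness and preserving its mean. Points of the set are unchanged.

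### A. The battery allocation

The *greedy* allocation is $W_n=\min\{Z_n,P_n\}$.

**Lemma 1.** *Let two batteries of capacity $E_{\max}$, with any initial levels, receive the same harvests. The first serves demands $p_n$ greedily. The second serves demands $p'_n$ by any feasible allocation. On every sample path and for every $T$, their grid draws satisfy*

$$\sum_{n<T}G_n\le\sum_{n<T}G'_n+\sum_{n<T}(p_n-p'_n)^++E_{\max}.$$

*Proof:* See Appendix A.

*Remark:* Any policy can compute its rates from a simulated copy of itself while using the real battery greedily. Hence greedy allocation never worsens (3). This elementary fact settles the reduction to rate decisions, which [1] left open for general Lagrange multipliers. The suboptimality of greedy allocation discussed there concerns a rate rule held fixed as a function of the real battery level.

### B. The quantized battery

Put $z_0=\varepsilon\Lambda/2$. Let $\mathcal Z$ consist of $0$, $E_{\max}/2$, the numbers $z_0(1+\varepsilon^2)^j<E_{\max}/2$ with $j\ge0$, and the reflections of all these points about $E_{\max}/2$.

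The *quantized battery* has level $\hat Z_n\in\mathcal Z$. Given a demand $p_n$, it records the grid draw $\hat G_n=(p_n-\hat Z_n)^+$ and rounds $(\hat Z_n-p_n)^+$ to $\mathcal Z$. It then adds $E_n$, truncates at $E_{\max}$, and rounds again.

**Lemma 2.** *Let a greedy battery and the quantized battery receive the same demands and harvests, which may depend on all earlier roundings. Then*

$$\langle|G-\hat G|\rangle\le3\varepsilon\langle p\rangle+\varepsilon\Lambda .$$

*Proof:* See Appendix B.

*Remark:* A cell of $\mathcal Z$ may be far wider than the energy used in one slot, and the two levels may drift far apart. The lemma says that the grid draws nevertheless nearly agree.

### C. The quantized buffer

Fix an integer $\Theta\in[e^\theta,2e^\theta]$ and an integer *catch-up rate* $R_0\ge1$. Put $P_0=\sup_sP(s,R_0)$, and define $V_0=0$ and $V_{n+1}=(V_n+A_n-R_0)^+$. Assume that $\Gamma=2^\gamma$, with $\gamma\ge20$ an integer, satisfies

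$$\Gamma\ge\max\Big\{\frac1\varepsilon,\ \Theta,\ \frac1\theta,\ A_{\max},\ R_0,\ \frac{P_0}\Lambda,\ \frac{E_{\max}}\Lambda,\ \frac\Lambda{g_{\min}}\Big\},\tag{4}$$

$$\sup_n\mathbb E V_n^2\le\Gamma^{14}.\tag{5}$$

Condition (5) holds for every environment if $R_0\ge A_{\max}$. Set

$$J=75\gamma,\quad R_{\max}=\Big\lfloor\frac{75\ln\Gamma}{\theta}\Big\rfloor,\quad \kappa=\frac{\varepsilon}{10\Theta J},\quad k=\frac{4J}{\kappa},\quad \delta=\frac{\kappa}{32k}.$$

Then $1/\kappa$ is an integer, and

$$74\ln\Gamma\le\theta R_{\max}\le J,\qquad R_{\max}\le\Gamma^2,\qquad 34/\kappa\le\Gamma^3.\tag{6}$$

For $0<d\le1$, let $\mathcal L(d)$ be the set of integers generated from $0$ by $j\mapsto\max\{j+1,\lfloor(1+d)j\rfloor\}$. It has $O(d^{-1}\log(2+x))$ elements below $x$. Any positive integer outside it lies between two consecutive elements whose ratio is at most $1+d$. The buffer levels are $\mathcal Q=\kappa\mathcal L(\delta)$.

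The next lemma shows that a slightly faster queue keeps up with a slower one, whichever of the two is rounded.

**Lemma 3.** *Let queues $X_n,Y_n\ge0$, with $Y_0=0$, evolve in each slot in three steps.*

1. *They move to $(X_n-u_n)^++A_n$ and $(Y_n-v_n)^++A_n$, where $u_n,v_n$ may depend on the past.*
2. *One designated queue, which began the slot in $\mathcal Q$ and now lies in $\kappa\mathbb Z$, is rounded to $\mathcal Q$.*
3. *$X$ is reduced by some $\ell_n\in\kappa\mathbb Z_{\ge0}$, and $Y$ by any nonnegative amount.*

*Call slot $n$ late if $Y_n>(1+\kappa)X_n$. Suppose that $0\le(1+2\kappa)u_n\le v_n\le3\Gamma^2$, that $v_n\notin(0,1)$, and that $v_n\ge1$ in late slots. Then*

$$\langle\mathbf 1\{\text{late}\}\rangle\le\Gamma^3\max\{\Gamma^{-72},\langle\ell\rangle\}.$$

*Proof:* See Appendix C.

### D. The reduced link

Choose $K\in\mathcal Q\cap[\Gamma^{65},2\Gamma^{65}]$. Let $\mathcal R$ consist of $R_{\max}$ and the smaller elements of $\mathcal L(\kappa)$. Fix rationals $\hat P(s,r)$ with $P(s,r)\le\hat P(s,r)\le(1+\varepsilon)P(s,r)$.

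The *reduced link* has state $(S_n,\hat Q_n,\hat Z_n)$ and allows every rate $r_n\in\mathcal R$ in every state. Its quantized battery serves the demand $\hat P_n=\hat P(S_n,r_n)$. Its buffer evolves as

$$\hat Q_{n+1}=\min\Big\{K,\ \operatorname{round}_{\mathcal Q}\big((\hat Q_n-(1+2\kappa)r_n)^++A_n\big)\Big\}.\tag{7}$$

A policy for the reduced link may choose the initial levels. There are $O(\gamma/\varepsilon^2)$ battery levels, $O(\Theta^2\gamma^4/\varepsilon^2)$ buffer levels and $O(\Theta\gamma^2/\varepsilon)$ rates.

To run a reduced policy on the real link, the transmitter simulates the reduced link and maintains a number $Y_n$, with $Y_0=0$. It sets $v_n=(1+2\kappa)^2r_n$. If $Y_n>(1+\kappa)\min\{\hat Q_n,\Gamma^{19}\}$, it *catches up* by replacing $v_n$ with $\max\{v_n,R_0\}$. With one independent uniform variable $U\in[0,1)$, drawn at the start, it uses

$$Y_{n+1}=(Y_n-v_n)^++A_n,\qquad R_n=\lfloor Y_n+U\rfloor-\lfloor(Y_n-v_n)^++U\rfloor.\tag{8}$$

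The real battery is used greedily.

**Theorem 1.** *Assume (4) and (5).*

*(a) For every policy of the real link with $\langle P\rangle\le(1+\varepsilon)\Lambda$, some policy of the reduced link satisfies $\langle\hat P\rangle\le2\Lambda$ and*

$$\langle\hat Q\rangle\le(1+\varepsilon)\langle Q\rangle+\Gamma^{-2},\qquad\langle\hat G\rangle\le\langle G\rangle+10\varepsilon\Lambda.$$

*(b) For every policy of the reduced link with $\langle\hat P\rangle\le2\Lambda$ and $\langle\hat Q\rangle\le\Gamma^{16}$, rule (8) is admissible on the real link and satisfies*

$$\langle Q\rangle\le(1+\varepsilon)\langle\hat Q\rangle+\Gamma^{-2},\qquad\langle G\rangle\le\langle\hat G\rangle+10\varepsilon\Lambda.$$

*Proof:* See Appendix D.

*Remark:* Only the simulated buffer overflows, and the real link discards no packet. The proof uses no convexity of a value function and no monotonicity of an optimal policy.

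## IV. Policy of the Constrained MDP

We return to the Markov model with $\Lambda=\bar P+\bar E$. Let $T_{\rm hit}$ be the largest expected hitting time between two states. Take $R_0=\lceil\bar A\rceil+1$, and take $\Gamma$ satisfying (4) and

$$\Gamma\ge\max\{T_{\rm hit},1/\bar A\}.\tag{9}$$

**Lemma 4.** *With these choices, (5) holds. If $D^*(\bar P)<\infty$, then $g_{\min}(e^{\theta\bar A}-1)\le\Lambda$, and some policy satisfies*

$$\langle Q\rangle\le\Gamma^{15},\qquad\langle G\rangle\le\bar P+\varepsilon\Lambda,\qquad\langle P\rangle\le(1+\varepsilon)\Lambda.$$

*Proof:* See Appendix E.

Let $x(s,q,z,r)$ range over probability distributions on the state-action pairs of the reduced link whose state marginal is preserved by one transition. Consider the linear program

$$\min\ \sum x\,q\quad\text{s.t.}\quad\sum x\,(\hat P(s,r)-z)^+\le\bar P+11\varepsilon\Lambda,\qquad\sum x\,\hat P(s,r)\le2\Lambda.\tag{10}$$

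| Algorithm 1: Computing a near-optimal policy |
|---|
| **Step 1.** If $\lfloor2b\bar A/N\rfloor>\log_2(1+\Lambda/g_{\min})$, report $D^*(\bar P)=\infty$ and stop. |
| **Step 2.** Choose $\Gamma$ according to (4) and (9), build the reduced link, and solve (10). |
| **Step 3.** If (10) is infeasible or its value exceeds $\Gamma^{16}$, report $D^*(\bar P)=\infty$ and stop. |
| **Step 4.** Form the reduced policy that draws $(\hat Q_0,\hat Z_0)$ from the solution $x$ conditioned on $S_0$, and draws each $r_n$ from $x$ conditioned on the current state. Output this policy together with rule (8). |

**Theorem 2.** *Let $0<\varepsilon\le1$. Algorithm 1, run with accuracy $1/\lceil21/\varepsilon\rceil$, takes time polynomial in $L$, $1/\varepsilon$ and $e^\theta$. It either reports correctly that $D^*(\bar P)=\infty$, or returns a policy with finite mean backlog such that*

$$\boxed{\ \langle Q\rangle\le(1+\varepsilon)\,D^*(\bar P),\qquad\langle G\rangle\le\bar P+\varepsilon(\bar P+\bar E).\ }$$

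*Proof:* See Appendix F.

*Remark:* The benchmark includes all causal policies, with an unbounded buffer and unbounded rates. Without harvesting, delay and power are both within a factor $1+\varepsilon$. This covers the integer-packet Berry–Gallager problem with circuit power. The constants are large and have not been optimized, so the theorem is a complexity guarantee and makes no claim about practical speed.

The budget can be met exactly when the tradeoff curve is not too steep.

**Corollary 1.** *Suppose $0<\lambda\le\bar P/\Lambda$ and $\omega\ge1$ are given with $D^*(\bar P-\lambda\Lambda)\le\omega D^*(\bar P)<\infty$. Then a policy with $\langle G\rangle\le\bar P$ and $\langle Q\rangle\le(1+\varepsilon)D^*(\bar P)$ can be computed in time polynomial in $L$, $1/\varepsilon$, $e^\theta$ and $\omega/\lambda$.*

*Proof:* Apply Theorem 2 with accuracy $\varepsilon'=1/\lceil3\omega/(\varepsilon\lambda)\rceil$ and budget $\bar P-\varepsilon'\Lambda$. The function $D^*$ is convex, since two policies can be mixed by an initial coin toss. Hence $D^*(\bar P-\varepsilon'\Lambda)\le(1+\varepsilon/3)D^*(\bar P)$. Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

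## V. Necessity of the Grid Power Slack

**Theorem 3.** *Fix any rational $C\ge0$ and let $\theta=\ln2$. It is EXPTIME-hard to distinguish instances with $D^*(\bar P)\le2$ from instances with $D^*(\bar P)=\infty$. This holds with exactly one packet arrival per slot, a constant harvest, and channel gains that form an irreducible aperiodic Markov chain.*

*Proof:* See Appendix G.

*Remark:* Since $\mathrm P\ne\mathrm{EXPTIME}$, Theorem 2 becomes false if its slack is deleted. This conclusion needs no unproved complexity assumption. The hard instances also satisfy the independence assumption of [1], because only the channel is random.

## VI. Conclusion

For a bounded one-packet SNR, the delay minimization problem of [1] has a fully polynomial approximation scheme once an arbitrarily small fraction of the available power is added to the grid budget. Large batteries, large bursts and slow environments cost only polylogarithmic factors, because both stores can be replaced by small randomized counters. Under an exact budget, no polynomial-time algorithm approximates the optimal delay on all instances within any factor.

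## Appendix

### A. Proof of Lemma 1

We claim that

$$G_n+(Z'_{n+1}-Z_{n+1})^+\le G'_n+(p_n-p'_n)^++(Z'_n-Z_n)^+.$$

Harvesting and truncation cannot increase $(Z'-Z)^+$, so it suffices to check the levels just after the withdrawals. Put $d=(Z'_n-Z_n)+(p_n-p'_n)+G'_n$. At that point the left side equals $d^+$ if $p_n\le Z_n$, and equals $d$ otherwise. The claim follows, and summing it proves the lemma. ∎

### B. Proof of Lemma 2

Let $x$ be the exact level and $y$ the quantized level. Put $\phi(x)=\min\{x,E_{\max}-x\}$ and $w=\varepsilon\phi(x)$, and define

$$F(x,y)=|x-y|+\psi,\qquad\psi=\frac{((w-|x-y|)^+)^2}{2w},$$

with $\psi=0$ when $w=0$. The function $F$ is bounded and 1-Lipschitz in $y$. It is affine in $y$ on any subinterval of $[0,E_{\max}]$ that misses the *zone* $|x-y|<w$. For $w>0$, its derivative in $y$ is $1/w$-Lipschitz. Also $0\le\partial\psi/\partial w\le1/2$.

Each slot has two moves, one down and one up, and each is followed by a rounding.

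*A move.* Both levels are shifted equally and clipped to $[0,E_{\max}]$, giving $x',y'$. The distance $|x-y|$ falls by the absolute difference of the two clipped amounts. For the downward move this difference is $|G_n-\hat G_n|$.

If neither level is clipped, $\psi$ rises by at most $\frac\varepsilon2|x'-x|$. If either is clipped, it ends at a boundary. Then $|x'-y'|\ge\phi(x')\ge w'$, so the new $\psi$ is zero.

*A rounding.* Let $I$ be the cell of $\mathcal Z$ containing $y'$. Since $y\in\mathcal Z$, the rounding has variance at most $|I|\,|y'-y|$. There are three cases.

- If $|I|\le z_0$, then $F$ rises by at most $z_0$.
- If $I$ misses the zone, the mean of $F$ is unchanged.
- Otherwise $|I|\le\varepsilon^2\min_I\phi\le2\varepsilon^2\phi(x')=2\varepsilon w'$. The mean of $F$ rises by at most the variance divided by $2w'$, which is at most $\varepsilon|y'-y|$.

For each battery, the downward moves total at most $\sum p_n$. Since rounding is unbiased, the upward moves total at most $E_{\max}+\sum\mathbb Ep_n$ in expectation. Telescoping $F$ gives

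$$\langle|G-\hat G|\rangle\le(\varepsilon/2+\varepsilon)\cdot2\langle p\rangle+2z_0.\qquad∎$$

### C. Proof of Lemma 3

Put $c=(1+\kappa)k/(k+1)$ and

$$\Psi(x,y)=\max_{0\le t\le1}\ \big(t^ky-c\,t^{k+1}x\big).$$

A maximizer is $t(x,y)=\min\{1,y/((1+\kappa)x)\}$, with $t(0,0)=0$ and $t(0,y)=1$ for $y>0$. We have $0\le\Psi\le y$. Moreover, $\Psi$ is nondecreasing in $y$ and 2-Lipschitz in $x$. If $t$ is the maximizer at the *end* of a displacement, then

$$\Delta\Psi\le t^k\Delta y-c\,t^{k+1}\Delta x.\tag{11}$$

Drop the slot index. Let $t$ and $t'$ be the maximizers after steps 1 and 2, and put $t_0=1-\kappa/4$.

*Step 1.* If $Y<v$, then $Y$ moves to $A$ and $X$ to at least $A$. Hence $t\le1/(1+\kappa)<t_0$ and $\Delta\Psi\le t^kA$. If $Y\ge v$, then $\Delta y=A-v$ and $\Delta x\ge A-u$, so (11) gives

$$\Delta\Psi\le t^k\big[A(1-ct)-(v-ctu)\big].$$

Here $v-ctu\ge\kappa v/(1+2\kappa)\ge\kappa v/2$. Since $k\ge8/\kappa$ and $\kappa\le1/4$, the condition $t\ge t_0$ implies

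$$ct\ge(1-\kappa/8)(1-\kappa/4)(1+\kappa)\ge1+\kappa/2.$$

Thus $\Delta\Psi\le t^kA$ always, and $\Delta\Psi\le-\frac\kappa2t^k(A+v)$ when $t\ge t_0$.

*Step 2.* The designated queue is within $A+v$ of a point of $\mathcal Q$. Its rounding error $\xi$ therefore has mean zero and $\mathbb E|\xi|\le2(A+v)$. Rounding changes the queue, and hence $t$, by a factor between $(1+\delta)^{-1}$ and $1+\delta$. So $|t'^j-t^j|\le2j\delta t^j$ for $j=k,k+1$.

By (11) and $\mathbb E\xi=0$, the mean increase of $\Psi$ is at most $\mathbb E[\xi(t'^k-t^k)]$ if $Y$ is rounded. It is at most $-c\,\mathbb E[\xi(t'^{k+1}-t^{k+1})]$ if $X$ is rounded. Both are at most

$$8k\delta\,t^k(A+v)=\frac\kappa4\,t^k(A+v).$$

*Step 3.* This raises $\Psi$ by at most $2\ell$.

We have $A+v\le\Gamma^3$ and $t_0^k\le e^{-J}\le\Gamma^{-75}$. Adding the three steps and telescoping yields

$$\frac\kappa4\big\langle t^k(A+v)\mathbf 1\{t\ge t_0\}\big\rangle\le2\Gamma^{-72}+2\langle\ell\rangle.\tag{12}$$

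Suppose slot $n+1$ is late and $\ell_n=0$. Then $t'=1$, so $t\ge1/(1+\delta)\ge t_0$ and $t^k\ge1/2$. Also $A_n+v_n\ge1$. Otherwise $A_n=v_n=u_n=0$, so steps 1 and 2 change nothing and slot $n$ is late as well, contradicting $v_n=0$.

Slots with $\ell_n>0$ have frequency at most $\langle\ell\rangle/\kappa$. By (12), the frequency of late slots is therefore at most $\frac{17}\kappa(\Gamma^{-72}+\langle\ell\rangle)$. Now apply (6). ∎

### D. Proof of Theorem 1

We need two properties of (1). First, $\theta(r-R_{\max})^+\le e^{-\theta R_{\max}}(e^{\theta r}-1)$. With (4) and (6), this gives

$$(r-R_{\max})^+\le\Gamma^{-72}P(s,r)/\Lambda.\tag{13}$$

Second, if $1\le r\le R_{\max}$ and $r\le r'\le(1+5\kappa)r+1$, then

$$P(s,r')-P(s,r)\le\frac{r'-r}{5\kappa r}\,\varepsilon P(s,r).\tag{14}$$

Indeed, the left side is at most $(r'-r)g\theta e^{\theta r'}$. Now use $e^{\theta r'}\le e^{1/2}\Theta e^{\theta r}$, the inequality $xe^x\le(1+x)(e^x-1)$ at $x=\theta r\le J$, and $e^{1/2}(1+J)\Theta\le2J\Theta=\varepsilon/(5\kappa)$.

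*Part (a).* Simulate the given policy and start the reduced link empty. Let $u_n=\min\{R_n,R_{\max}\}$, and let $r_n$ be the least element of $\mathcal R$ with $r_n\ge u_n$. Then $r_n\le(1+\kappa)u_n$. If this gives $r_n=0$ while $\hat Q_n>(1+\kappa)Q_n$, use $r_n=1$ instead.

Lemma 3 applies with $X=Q$, $Y=\hat Q$, $v_n=(1+2\kappa)r_n$ and $\ell_n=(R_n-R_{\max})^+$. By (13), $\langle\ell\rangle\le\Gamma^{-71}$, so late slots have frequency at most $\Gamma^{-68}$. Therefore

$$\langle\hat Q\rangle\le(1+\kappa)\langle Q\rangle+K\Gamma^{-68}\le(1+\varepsilon)\langle Q\rangle+\Gamma^{-2}.$$

By (14), $\hat P_n\le(1+\varepsilon)^2P_n+2P_0\mathbf 1\{\text{late}\}$. Hence $\langle(\hat P-P)^+\rangle\le3\varepsilon\Lambda$ and $\langle\hat P\rangle\le2\Lambda$.

By Lemma 1, an exact greedy battery serving $\hat P_n$ has average grid draw at most $\langle G\rangle+3\varepsilon\Lambda$. By Lemma 2, quantization adds at most $7\varepsilon\Lambda$.

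*Part (b).* Rule (8) gives $Q_n=\lfloor Y_n+U\rfloor$ and $0\le R_n\le Q_n$, so it is admissible. The process $Y$ does not depend on $U$, so $\mathbb EQ_n=\mathbb EY_n$.

Apply Lemma 3 with $X=\hat Q$, $u_n=(1+2\kappa)r_n$, and $\ell_n$ equal to the amount removed by the cap in (7). Since $K\in\mathcal Q$ and rounding is unbiased,

$$\mathbb E\ell_n\le\Gamma\Pr(\hat Q_n>K-\Gamma).$$

Markov's inequality gives $\langle\ell\rangle\le\Gamma^{-47}$. Late slots thus have frequency at most $\Gamma^{-44}$.

Next, $Y_n\le2\Gamma^{19}+V_n$ by induction. If $Y_n\le(1+\kappa)\Gamma^{19}$, one arrival cannot take it above $2\Gamma^{19}$. Otherwise the transmitter catches up, and $Y_{n+1}\le Y_n+A_n-R_0$. By (5), $\mathbb EY_n^2\le\Gamma^{40}$. The Cauchy–Schwarz inequality on the late slots now gives

$$\langle Q\rangle\le(1+\kappa)\langle\hat Q\rangle+\Gamma^{20}\Gamma^{-22}.$$

A catch-up requires a late slot or $\hat Q_n>\Gamma^{19}$, so catch-ups have frequency at most $2\Gamma^{-3}$. The rate $R_n$ is at most

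$$R'_n=\lfloor Y_n+U\rfloor-\lfloor Y_n-v_n+U\rfloor.$$

Given everything except $U$, this variable takes the values $\lfloor v_n\rfloor$ and $\lceil v_n\rceil$ and has mean $v_n$. In particular, $R'_n\ge r_n$. Either $v_n\le(1+5\kappa)r_n$, or the slot is a catch-up with $v_n=R_0$. Averaging (14) over $U$ in the first case, which is trivial if $r_n=0$, gives

$$\langle(P-\hat P)^+\rangle\le\varepsilon\langle\hat P\rangle+2\Gamma^{-3}P_0\le3\varepsilon\Lambda.$$

By Lemma 2, an exact greedy battery serving $\hat P_n$ has average grid draw at most $\langle\hat G\rangle+7\varepsilon\Lambda$. Lemma 1 completes the proof. ∎

### E. Proof of Lemma 4

*Condition (5).* Fix a state, and let $\chi(s)$ be the expected sum of $A_n-\bar A$ before hitting it from $s$. Then $|\chi|\le\Gamma^2$ and

$$A_n-\bar A=\chi(S_n)-\mathbb E[\chi(S_{n+1})\mid S_n].$$

So a sum of $A_n-\bar A$ over $j$ consecutive slots is within $2\Gamma^2$ of a martingale with increments bounded by $2\Gamma^2$. Write $V_n$ as the maximum of the backward partial sums of $A-R_0$, and use $R_0\ge\bar A+1$. Azuma's inequality gives

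$$\Pr(V_n>2\Gamma^2+x)\le\sum_{j\ge1}e^{-(x+j)^2/(8j\Gamma^4)}\le8\Gamma^4e^{-x/(4\Gamma^4)}.$$

Hence $(\mathbb EV_n^2)^{1/2}\le2\Gamma^2+16\Gamma^6\le\Gamma^7$.

*The power inequality.* Let $\pi$ be feasible with finite mean backlog. Then $\mathbb EQ_M$ is bounded along some sequence $M\to\infty$. Along that sequence the mean rate tends to $\bar A$. Jensen's inequality gives $g_{\min}(e^{\theta\bar A}-1)\le\Lambda$.

*The policy.* Put $T=\Gamma^7$. Choose a uniform time below $M$ and sample a history of $\pi$ up to that time. Take $M$ large in the above sequence. By (13), the next $T$ slots of $\pi$ have, in expectation:

- total truncated rate $\sum\min\{R_n,R_{\max}\}$ at least $T\bar A-1$;
- grid energy at most $T\bar P+\Lambda$;
- total energy at most $(T+1)\Lambda$.

Define a new policy on blocks of $T$ slots. With probability $\Gamma^{-3}$, it offers rate $R_0$ throughout the block. Otherwise it samples a fresh history as above and idles until the environment hits that history's last state. It then offers the truncated rates of the simulated continuation of $\pi$ until the block ends. It sends the smaller of the offer and the backlog, and uses the battery greedily.

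Waiting loses at most $T_{\rm hit}R_{\max}\le\Gamma^3$ offered packets in expectation. Let $O$ and $I$ be the total offers and arrivals in a block. Given the past,

$$\mathbb E(O-I)\ge\Gamma^{-3}T-1-\Gamma^3-2\Gamma^2\ge\Gamma^4/2,$$

and $O,I\le\Gamma^9$ surely. Backlogs at consecutive block boundaries satisfy $Q'\le(Q-O)^++I$. Therefore

$$\mathbb E Q'^2\le\mathbb EQ^2+2\Gamma^{18}-\Gamma^4\,\mathbb EQ.$$

Telescoping, and adding the arrivals within a block, gives $\langle Q\rangle\le2\Gamma^{14}+\Gamma^8\le\Gamma^{15}$.

Finally, apply Lemma 1 in each block. The mean grid and total powers exceed $\bar P$ and $\Lambda$ by at most $(\Lambda+E_{\max})/T+\Gamma^{-3}P_0\le\varepsilon\Lambda$. ∎

### F. Proof of Theorem 2

Here $\varepsilon$ denotes the internal accuracy.

*Running time.* Step 1 is correct by Lemma 4. If it does not stop, then $\theta\bar A$ is polynomially bounded in $L$, so $\log(2+P_0)$ is polynomial in $L$ and $\theta$. A chain with $m$ states and least positive transition probability $p$ has $T_{\rm hit}\le mp^{-m}$. The means $\bar A,\bar E$ have polynomial bit length.

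Thus $\gamma$ can be chosen polynomial in $L$, $\theta$ and $\log(1/\varepsilon)$. Since $\theta r\le J$ on $\mathcal R$, suitable values $\hat P(s,r)$ are computable in polynomial time. Program (10) has polynomially many variables and rational coefficients of polynomial length, so it is solvable in polynomial time.

*The value of the program.* Suppose $D^*=D^*(\bar P)<\infty$. Under any reduced policy, every limit point of the expected empirical state-action distributions satisfies the invariance constraints. Apply Theorem 1(a) to nearly optimal policies for (3) and to the policy of Lemma 4. It follows that (10) is feasible, with value

$$\hat D\le(1+\varepsilon)\min\{D^*,\Gamma^{15}\}+\Gamma^{-2}\le\Gamma^{16}.$$

Hence Step 3 is correct.

*The returned policy.* The state marginal of $x$ is stationary under the policy of Step 4. It is therefore a mixture of the stationary laws of recurrent classes. Each class has the same $S$-marginal, because $S$ is irreducible. Conditioning on $S_0$ thus leaves the mixture weights unchanged, and the long-run expected costs equal those in (10).

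Theorem 1(b) gives finite backlog and $\langle G\rangle\le\bar P+21\varepsilon\Lambda$. If $D^*<\infty$, then $\Gamma^{-2}\le\varepsilon\bar A\le\varepsilon D^*$, and so

$$\langle Q\rangle\le\big((1+\varepsilon)(1+2\varepsilon)+\varepsilon\big)D^*\le(1+5\varepsilon)D^*.$$

The stated choice of internal accuracy finishes the proof. ∎

### G. Proof of Theorem 3

A *countdown game* has a finite directed graph with positive integer edge weights, an initial vertex, and an initial counter $c_0>0$. All numbers are in binary. Player 1 picks the weight $d$ of an outgoing edge, with $d$ at most the counter. Player 2 picks an outgoing edge of that weight, play moves along it, and the counter falls by $d$. Player 1 wins exactly when the counter reaches zero. Deciding the winner is EXPTIME-complete [14]. By alternating between two copies of the vertices, we may assume there are no loops.

**1) A subset game.** This game has an initial integer $z_{\rm in}$ and finite sets $\mathcal F,\mathcal C,\mathcal U$ of positive integers. An integer is *valid* if it is a subset sum of $\mathcal U$, and $z_{\rm in}$ is valid. In each round the opponent adds an element of $\mathcal F$ to $z$. The player then subtracts a subset sum of $\mathcal C$, and the result must be valid. The player wins by surviving forever. There are finitely many valid integers, so an opponent who can win can do so in boundedly many rounds.

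We encode a countdown game in this form. Its *positions* are the pairs $(s,d)$ with an edge of weight $d$ leaving $s$, an initial position, and two final positions $\top_0,\top_1$. For each nonfinal position $v$, list its successor vertices as $s(v,1),\dots,s(v,m)$, with repetitions so that $m$ is common. The only successor of the initial position is the initial vertex.

Use an integer vector with a token coordinate for each position, two counters $x,y$, and $m$ flags. Initially one token is at the initial position, $x=c_0$, and all other entries vanish. Fix $l$ with $2^l>c_0$. A vector is valid if its token coordinates are in $\{0,1\}$, its counters are in $[0,2^l)$, and its flags vanish.

The opponent's $j$th move raises flag $j$ by one. For each $j$ the following *responses* are available, each lowering flag $j$ by one:

- move a token from a nonfinal $v$ to a position $(s(v,j),d)$, and transfer $d$ from $x$ to $y$;
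- move a token from a nonfinal $v$ to $\top_0$, and subtract $c_0$ from $y$;
- move a token from $\top_i$ to $\top_{1-i}$.

Validity forces the player to use exactly one response, with the announced flag, starting from the token's position. The first kind requires $d\le x$, and the second requires $x=0$. Since every weight is positive, the player can survive forever exactly when Player 1 wins.

Encode vectors as integers, with the flags as the most significant digits. Choose the base to exceed twice the absolute value of every entry of a response, and of every vector reachable in one round from a valid vector. The encoding is injective on those vectors, and each response subtracts a positive integer. Valid vectors are exactly the subset sums of the token place values and of $2^i$ times the counter place values, for $i<l$. This is a polynomial reduction.

**2) A graph for the subset game.** Build a directed graph whose edges carry *menus* of integers. It consists of:

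- an edge with menu $\{-z_{\rm in}\}$ from a start vertex to a round vertex;
- parallel edges with menus $\{-f\}$, $f\in\mathcal F$, from the round vertex to a new vertex;
- a path from that vertex back to the round vertex, with menus $\{0,c\}$, $c\in\mathcal C$;
- a path from the round vertex to a test vertex, with menus $\{0,u\}$, $u\in\mathcal U$.

Starting with $z=0$, the player subtracts one menu entry on each edge of a walk. The player can guarantee $z=0$ at the test vertex exactly when the subset game is won. In that case this can be done with $0\le z\le\sum\mathcal U+\max\mathcal F$ throughout.

Number the $n_v$ vertices from $0$, beginning with the start vertex, and put $o_i=2^i-1$. Multiply all numbers of the game by $2^{n_v+1}$. The offsets $o_i$ serve only to make the channel gains distinct.

**3) The link.** Choose a constant harvest at least 100 times the sum of $C$, $2^{n_v}$ and all numbers of the game. Use it as the energy unit. Let $E_{\max}=7$ and $A_n=1$. We specify a channel state by its *cost* $c_s=P(s,1)$. A second packet then costs an additional $2(c_s-C)$, and later packets cost more.

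An edge $(i,j)$ becomes a sequence of five states. Each menu entry $c$ contributes a state of cost $5+c+o_i-o_j\in[4.99,5.01]$. That state is *forced* if the menu has one entry and *optional* if it has two. The remaining four or three states are *idle* and come last. Four further idle states precede the start vertex. We call all of these *program states*.

The test vertex is a *test state* of cost $5+o_{\rm test}$. It is followed deterministically by six *outage* states, three *drain* states of costs $3,\,3.1,\,3.2$, and a *hub* of cost $2$. Idle and outage states have distinct costs of at least 100. All costs, and hence all gains, are distinct.

The hub moves to the first of the four initial idle states with probability $p$, and otherwise stays. Here $p>0$ is a small absolute constant.

Put $\beta=1/(4-2C)\in[0.25,0.252]$. Assign the prices

$$\mu(s)=\begin{cases}\beta&\text{drain states and hub},\\0&\text{outage states},\\1/c_s&\text{optional states},\\1/6&\text{all other states}.\end{cases}$$

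Let $\bar\mu(s)=\mathbb E[\mu(S_{n+1})\mid S_n=s]$. From a program state the chain continues along the graph with probability $1/2$, branching uniformly. The remaining probability is split between the first outage state and the first drain state so that $\bar\mu(s)=\mu(s)$.

Such a split exists. The prices of program and test states lie in $[1/6,0.201]$, so the required contribution of the drain lies in $[0.066,0.118]\subset(0,\beta/2)$. The resulting chain is irreducible and aperiodic.

**4) A lower bound on grid power.** By Lemma 1 we may assume greedy allocation. Define

$$\Delta_n=\beta G_n-R_n+\mu(S_n)Z_n-\bar\mu(S_n)Z_{n+1}.$$

The last two terms telescope in expectation. With $\eta_n=Z_n-W_n$ and battery overflow $O_n=\eta_n+1-Z_{n+1}$,

$$\Delta_n=(\beta-\mu)G_n+(\mu P_n-R_n)+(\mu-\bar\mu)\eta_n+\bar\mu O_n-\bar\mu.$$

Outside the outage states, $\beta\ge\mu\ge\bar\mu$. There we have

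$$\Delta_n\ge h(S_n),\qquad h(s):=\min_r\{\mu(s)P(s,r)-r\}-\bar\mu(s).$$

In an outage state, $\beta G_n-R_n>0$ whenever $R_n\ge1$. The same bound thus holds there with $h(s):=-7\bar\mu(s)$. Call a slot *tight* if $\Delta_n=h(S_n)$. The conditions are as follows.

| State | A slot is tight exactly when |
|---|---|
| Idle | $R_n=0$, no overflow |
| Forced | $R_n=1$, no grid draw, no overflow |
| Optional | $R_n\in\{0,1\}$, no grid draw, no overflow |
| Test | $R_n=1$, no grid draw, $\eta_n=0$ |
| Outage | $R_n=0$, and $Z_{n+1}=7$ in the sixth outage state |
| Drain | $R_n=1$, no overflow |
| Hub | $R_n\in\{1,2\}$, $\eta_n=0$ |

Let $\nu$ be the stationary law, and set

$$\bar P=\frac{1+\sum_s\nu(s)h(s)}{\beta}.$$

An excursion from the hub lasts at most ten slots plus a geometric time of parameter $1/2$. So $\nu(\text{hub})=1-O(p)$. Also $|h|\le2$ and $h(\text{hub})=\beta-1+O(p)$. Hence $\bar P=1+O(p)>0$. The instance is computable in polynomial time.

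**5) The player wins.** Idle until the first visit to the first drain state at a time $n\ge1$. From then on, send $\min\{Q_n,2\}$ packets at the hub. On a two-entry edge, send in the optional state selected by the winning strategy. Elsewhere use the rate in the table. These rates are admissible because $Q_n\ge1$ for $n\ge1$.

The outage states fill the battery, and the drain states bring it to level 1. At vertex $i$ its level is $5+z+o_i$. Since $z\ge0$ and $z+o_i\le0.01$, no program slot draws from the grid or overflows. At the test vertex, $z=0$. Every slot after the initial wait is therefore tight. The mean rate is at most 1, so $\langle G\rangle\le\bar P$.

The quantity $Q_n-1$ falls by one in each hub slot unless it is zero, and rises by at most one in any other slot. Between consecutive hub slots, its rise has first and second moments $O(p)$. The quadratic drift bound used in Appendix E, applied at hub slots, gives mean $O(p)$ just after service. Excursions add $O(p)$ to the time average. For a small absolute $p$, we conclude that $D^*(\bar P)\le2$.

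**6) The opponent wins.** Consider a run of tight slots that starts at the hub and follows the graph. The battery level is 5 at the start vertex, and it lies in $[4,7]$ at the start of every edge.

On a two-entry edge, sending neither packet would overflow the battery. Sending both would need more than the eight units available. So exactly one is sent. The run is therefore a play of the graph game, with level $5+z+o_i$ at vertex $i$. A tight test slot forces $z=0$.

The opponent can force an invalid integer in boundedly many rounds. From every hub visit, with conditional probability bounded away from zero, the chain follows that strategy and then proceeds to the test, unless a nontight slot occurs first. In either case a nontight slot occurs within a bounded time.

The numbers $\Delta_n-h(S_n)$ are rationals with bounded denominators, so their positive values are bounded away from zero. The hub has positive frequency. Consequently,

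$$\liminf_T\frac1T\sum_{n<T}\mathbb E\big[\Delta_n-h(S_n)\big]>0.$$

A policy with finite mean backlog has mean rate tending to 1 along a subsequence. It therefore has $\langle G\rangle>\bar P$, and so $D^*(\bar P)=\infty$. ∎
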